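# On the Universality of Democratic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A majority unit is a linear threshold unit with weights in $\{-1,0,+1\}$ and threshold $\pm\frac12$. A democratic network is a circuit of such units without multiple connections. Mayoraz proved that these networks are universal: every Boolean function has a non-degenerate democratic network of depth 3, and is a linear threshold function of majorities, so that it also has a democratic network of depth 2. This note gives a simpler, self-contained proof of both statements. For depth 2, the polynomial expansion, the auxiliary parity networks and the removal of a layer are all replaced by one short induction, which looks at the votes decided by the last voter.

## 1 Introduction

Let $\mathbb{B}=\{-1,+1\}$, and let $\operatorname{sgn}(x)$ be $+1$ for $x>0$ and $-1$ otherwise. A *linear threshold function* of $\boldsymbol b\in\mathbb{B}^n$ is a function of the form

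$$f(\boldsymbol b)=\operatorname{sgn}(w_0+w_1b_1+\dots+w_nb_n). \tag{1}$$

When the threshold $w_0$ is unrestricted, a single unit can recognize any given point of $\mathbb{B}^n$. Universality in depth 2 is then easy, even with hidden weights $\pm1$ (see for instance [5]). This argument fails for majority units, which can only cut the cube near its center.

Mayoraz [3] showed that universality nevertheless survives. His theorem, the first of the main results announced in [3], consists of propositions 4.1 and 4.2 of that paper:

> Every Boolean function is computed by a non-degenerate democratic network of depth 3. It is also a linear threshold function of majority functions, and is computed by a democratic network of depth 2.

The second part is the harder one. Its proof in [3] starts, as in Bruck [1], from the expansion of the function into parities. Each parity is realized by a network containing all the signed majorities of its variables. The output potential of this network must have the right sign and a constant absolute value, so that the layer of parities can be removed afterwards.

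Another route is available from known facts. The polynomial of a majority function has a non-zero top coefficient, as one finds by evaluating an alternating sum of binomial coefficients (see [4, section 5.3] for an odd number of variables). A triangular change of basis then expresses the parities through majorities. Related bases occur in cooperative game theory [6]. For this reason no novelty is claimed for the statement of lemma 4.3 below. The contribution is its direct proof, which needs no polynomial expansion and computes no coefficient.

Section 2 fixes the model. Section 3 contains the one identity needed for depth 3. Both parts of the theorem are proved in section 4, without using any outside result, and section 5 compares the arguments with the earlier ones.

## 2 Majority units and democratic networks

The model is that of [3].

**Definition 2.1** A *majority function* is a function (1) with $w_1,\dots,w_n\in\{-1,0,+1\}$ and $w_0=\pm\frac12$. The sum $w_1b_1+\dots+w_nb_n$ is its *potential*.

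**Definition 2.2** A *democratic network* is an acyclic circuit whose units compute majority functions and in which no two nodes are joined more than once. Connections may jump over layers. The network has *depth $d$* if no oriented path has more than $d$ connections. It is *non-degenerate* if its units compute pairwise distinct functions of the inputs.

For $\boldsymbol a\in\mathbb{B}^n$, let $\delta_{\boldsymbol a}$ be the function equal to $1$ at $\boldsymbol a$ and to $0$ elsewhere. For $S\subseteq\{1,\dots,n\}$, let

$$M_S(\boldsymbol b)=\operatorname{sgn}\Big(-\frac12+\sum_{i\in S}b_i\Big)$$

be the strict majority of the variables in $S$. Each $M_S$ is a majority function, including the constant $M_\emptyset=-1$.

## 3 Representation of conjunctions

The conjunction $u\wedge v=\operatorname{sgn}(-\frac12+u+v)$ of two Boolean values is a majority function. Taking $u=+1$ and $u=-1$ in turn shows that

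$$(u\wedge v)+(u\wedge -v)=u-1. \tag{2}$$

Thus a pair of hidden units can transmit an input while lowering the potential by one. This is enough to compute $A_{\boldsymbol a}=2\delta_{\boldsymbol a}-1$, the conjunction that is true at $\boldsymbol a$ only.

**Lemma 3.1** For every $\boldsymbol a\in\mathbb{B}^n$,

$$A_{\boldsymbol a}(\boldsymbol b)=\operatorname{sgn}\Big(-\frac12+a_1b_1+\sum_{i=2}^n\big[(a_ib_i\wedge b_1)+(a_ib_i\wedge -b_1)\big]\Big). \tag{3}$$

**Proof:** By (2), the potential is $\boldsymbol a^\top\boldsymbol b-(n-1)$. It equals $1$ if $\boldsymbol b=\boldsymbol a$ and is at most $-1$ otherwise. △

## 4 Universal networks of depths 3 and 2

We begin with the non-degenerate network.

**Proposition 4.1** Every $f:\mathbb{B}^n\to\mathbb{B}$ is computed by a non-degenerate democratic network of depth 3.

**Proof:** Let $R\subseteq\mathbb{B}^n$ be a maximal set, possibly empty, on which $f$ sums to zero. There is an $\varepsilon\in\mathbb{B}$ such that $f=\varepsilon$ outside $R$, since otherwise two points with opposite values could be added to $R$. As $f$ sums to zero on $R$,

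$$\sum_{\boldsymbol a\in R}f(\boldsymbol a)A_{\boldsymbol a}=2\sum_{\boldsymbol a\in R}f(\boldsymbol a)\delta_{\boldsymbol a},$$

which equals $2f$ on $R$ and $0$ elsewhere. Therefore

$$f=\operatorname{sgn}\Big(\frac{\varepsilon}{2}+\sum_{\boldsymbol a\in R}f(\boldsymbol a)A_{\boldsymbol a}\Big). \tag{4}$$

Create a unit for each conjunction $\pm b_i\wedge\pm b_1$ with $i\ge2$, then for each $A_{\boldsymbol a}$ by (3), and finally for $f$ by (4). Whenever a function is already available, reuse its node instead of creating a new one. This makes the network non-degenerate. Each unit adds pairwise distinct functions with coefficients $\pm1$, because these functions are conjunctions of different sets of literals. Hence no connection is needed twice. The sub-circuit computing $f$ is the required network. △

The second part of the theorem does not depend on section 3 or on the first part.

**Proposition 4.2** Every $f:\mathbb{B}^n\to\mathbb{B}$ is a linear threshold function of the majorities $M_S$, and is computed by a democratic network of depth 2.

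It follows from an exact representation.

**Lemma 4.3** Every function $\mathbb{B}^n\to\mathbb{Q}$ is a rational linear combination of the $M_S$.

**Proof:** We use induction on $n$. The case $n=0$ holds because $M_\emptyset=-1$. Let $n\ge1$, and write $g\equiv h$ when $g-h$ is a rational linear combination of the $M_S$. By the induction hypothesis, $g\equiv0$ whenever $g$ ignores one of the variables.

If $\boldsymbol a$ and $\boldsymbol a'$ differ in a single coordinate, then $\delta_{\boldsymbol a}+\delta_{\boldsymbol a'}$ ignores that coordinate, so $\delta_{\boldsymbol a}\equiv-\delta_{\boldsymbol a'}$. Changing one coordinate at a time gives

$$\delta_{\boldsymbol a}\equiv(-1)^{|\boldsymbol a|}\,\delta, \tag{5}$$

where $|\boldsymbol a|$ counts the positive coordinates of $\boldsymbol a$ and $\delta=\delta_{(-1,\dots,-1)}$. Every function is a combination of the $\delta_{\boldsymbol a}$, so it suffices to show that $\delta\equiv0$.

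Let $T$ be the set of points at which the last voter changes the outcome, that is, at which $M_{\{1,\dots,n\}}\neq M_{\{1,\dots,n-1\}}$. Put $s=b_1+\dots+b_{n-1}$, which has the parity of $n-1$. For odd $n$, the set $T$ is given by $s=0$, $b_n=+1$. For even $n$, it is given by $s=1$, $b_n=-1$. In either case $T$ is non-empty, the outcome changes in the same direction throughout $T$, and $|\boldsymbol a|$ is constant on $T$. By (5),

$$0\;\equiv\;M_{\{1,\dots,n\}}-M_{\{1,\dots,n-1\}}\;=\;\pm2\sum_{\boldsymbol a\in T}\delta_{\boldsymbol a}\;\equiv\;\pm2\,|T|\,\delta .$$

Since $|T|\ne0$, we have $\delta\equiv0$. △

**Proof of proposition 4.2:** Apply lemma 4.3 and clear the denominators, to get $qf=\sum_S m_SM_S$ with integers $m_S$ and $q\ge1$. Then $f=\operatorname{sgn}(-\frac12+\sum_S m_SM_S)$. For the network, take $|m_S|$ hidden units computing $M_S$, and join each of them once to the output unit, with weight $\operatorname{sgn}(m_S)$. △

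> **Remark 4.1** There are exactly $2^n$ functions $M_S$, so they form a basis and the representation of lemma 4.3 is unique. For the conjunction of three variables it reads
> $$2\,(b_1\wedge b_2\wedge b_3)=M_{\{1,2\}}+M_{\{1,3\}}+M_{\{2,3\}}-M_{\{1,2,3\}}.$$

## 5 Discussion

The main simplification concerns depth 2. The proof in [3] combines the polynomial expansion, a parity network with exponentially many hidden units, an analysis of the sign and absolute value of its potential, and a rule for suppressing units. None of these is used here. The induction step involves only two majority functions, and the only number that must be non-zero is the size of a visibly non-empty set.

The conclusion is also slightly stronger. The hidden units have no negative weights, and they are drawn from $2^n$ weight vectors instead of the $3^n$ used in [3].

The general devices in lemma 4.3 are familiar. The sign in (5) is the usual two-coloring of the cube, and it is all that remains of the parity function. An induction modulo lower-dimensional terms also appears in the recent representation of the maximum function by ReLU networks [2].

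For depth 3 the gain is more modest, and the plan is Mayoraz's. Identity (2) is a variant of the pair of hidden units in his proposition 3.1. Formula (4) is a pointwise form of his vote between the terms of a disjunctive normal form and the clauses of a conjunctive one. His version gives smaller networks for functions with short normal forms. The present one needs no disjunctions and no exchange of $f$ with its negation, and it includes the verification of non-degeneracy, which is left implicit in [3].

The results of [3] on *AT-LEAST-k*, on the size of parity networks and on the *VC*-dimension are separate from the universality theorem and are not treated here. As in [3], the depth-2 network repeats hidden units. The question raised there, whether depth 2 and non-degeneracy can always be achieved together, is not answered by this note.
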